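# Optimal Transport by Local Steps on Two Time Grids: A Convexity Criterion and Rates of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithm of Kuang and Tabak, which reduces quadratic optimal transport to local problems along a time grid, is analyzed in $\mathbb R^d$, $d\ge2$, with the local problems solved exactly. It is shown that the algorithm can stall for every source, other than a point mass, whose support is not a convex set with nonempty interior. When the algorithm alternates between two grids with no common interior node, this is the only obstruction: for all other sources the cost converges to the optimum, for every target and initial plan. For this two-grid algorithm and a source density bounded above and below on a convex body, two global rates are proved. The first is algebraic, with a small explicit exponent; it is uniform over the targets in a ball, and holds for sample sets up to an additive error. The second is geometric, and holds when the optimal map is bi-Lipschitz.

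## 1 Introduction

Monge asked for the cheapest map that carries one distribution of mass onto another, and Kantorovich enlarged the competition from maps to transfer plans. For the quadratic cost and two probability measures $\mu,\nu$ on $\mathbb R^d$ with finite second moments, the problem reads

$$W_2^2(\mu,\nu)=\min_{\pi\in\Pi_{\mu,\nu}}\mathcal C(\pi),\qquad \mathcal C(\pi)=\int|x-y|^2\,d\pi(x,y),\tag{1.1}$$

where $\Pi_{\mu,\nu}$ consists of the measures with marginals $\mu$ and $\nu$. Moving the mass of an optimal plan along straight lines produces the McCann interpolants [16].

Problem (1.1) is easier when the two measures are close. The theoretical optimal transport algorithm (TOT) of Kuang and Tabak [14] exploits this. It places intermediate measures on a time grid, solves the local problems between consecutive ones, composes the solutions, straightens the trajectories and repeats. Theorem 2.11 of [14] asserts that TOT always converges to the optimal plan, without a rate. It rests on a characterization of fixed points, Theorem 2.4 of [14], which is also invoked in [11].

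Work on related iterations suggests that some hypothesis is needed. With one intermediate measure, TOT is the two-measure case of the barycenter iteration of [1, 19], for which the optimality criterion in [19] assumes regularity and convex support of the unknown fixed point. Every plan between finitely supported measures is optimal on short time intervals [9]. For Liu's rectified flow with gradient velocities [15], a continuous-time relative of TOT, Hertrich, Chambolle and Delon [12] found non-optimal stationary plans with disconnected supports or colliding trajectories. Their corrected characterization assumes smooth potentials and interpolants of full support. Limit points of a minibatch variant are studied in [10].

This article gives a convergence criterion that involves only the source, and adds rates. We let TOT alternate between two *staggered* grids, meaning grids with no common interior node, such as those with $K$ and $K+1$ equal steps. The device goes back to Birkhoff's curve shortening [3]. In optimal transport it has been applied to partitions of space [2, 4], with a geometric rate under entropic regularization [5]. For $d\ge2$ and exact local solutions, we prove the following.

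- For a source other than a point mass, the two-grid algorithm converges in cost for all targets and initial plans **if and only if** the support of the source is convex with nonempty interior. The condition is also necessary for one grid, so Theorems 2.4 and 2.11 of [14] fail as stated. For one grid it is not sufficient (Theorem 2.4).
- If the source density is bounded above and below on a convex body, the excess cost of the two-grid algorithm decays like a power of the iteration number, uniformly over initial plans and targets in a ball. The bound extends to sample sets with an additive error (Theorem 3.5).
- If in addition the optimal map is bi-Lipschitz, the convergence is **geometric from every initial plan** (Theorem 3.6).

No regularity is assumed of the iterates. To our knowledge these are the first convergence rates for the scheme with an arbitrary number of intermediate measures.

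Section 2 describes the algorithm and proves the criterion. Section 3 develops a stability estimate for convex functions and derives both rates from it. Section 4 discusses the limitations of the results.

## 2 Convergence of the theoretical optimal transport algorithm

This section identifies the plans at which the algorithm can stop, and then decides when all of them are optimal. Throughout, $d\ge2$ and all measures have finite second moments.

### 2.1 Transfer plans and convex potentials

The excess cost of $\pi\in\Pi_{\mu,\nu}$ is $G(\pi)=\mathcal C(\pi)-W_2^2(\mu,\nu)$. For two points $(x,y)$ and $(\bar x,\bar y)$ we write $\Delta x=x-\bar x$ and $\Delta y=y-\bar y$. We split coordinates as $x=(x_1,x')$.

We use the following standard facts ([17, Chapter 2], [18, Chapters 5 and 6]). The set $\Pi_{\mu,\nu}$ is compact for $W_2$. A plan is optimal if and only if its support is cyclically monotone, that is, contained in the graph of $\partial f$ for a proper lower semicontinuous convex $f$. Such a support is monotone: $\Delta x\cdot\Delta y\ge0$. One can choose $f\in L^1(\mu)$ with Legendre transform $f^*\in L^1(\nu)$, and for any such optimal potential,

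$$G(\pi)=2\int\big[f(x)+f^*(y)-x\cdot y\big]\,d\pi\qquad\text{for all }\pi\in\Pi_{\mu,\nu}.\tag{2.1}$$

In particular, if $f$ is convex, grows at most quadratically and is differentiable $\mu$-almost everywhere, then $(\mathrm{id},\nabla f)_\sharp\mu$ is the only optimal plan between its marginals.

### 2.2 The algorithm on one and on two grids

**Definition 2.1 (Staggered grids).** A *grid* $P$ is a sequence $0=t_0<\dots<t_K=1$ with $K\ge2$. Two grids are *staggered* if their only common nodes are $0$ and $1$.

Set $h_k=t_k-t_{k-1}$ and $\lambda_k=(1-t_k)/t_k$, so that $\lambda_1>\dots>\lambda_K=0$. For a random pair $(X,Y)$ write $X_t=(1-t)X+tY$. Then

$$X_{t_k}=t_k(Y+\lambda_kX),\qquad k=1,\dots,K.\tag{2.2}$$

> **Algorithm 1** One step of TOT on the grid $P$ (a $P$-step)
>
> 1. Given $\pi\in\Pi_{\mu,\nu}$ and $(X,Y)\sim\pi$, let $\rho_k$ be the law of $X_{t_k}$.
> 2. Choose $(Z_0,\dots,Z_K)$ so that each $(Z_{k-1},Z_k)$ is an optimal coupling of $\rho_{k-1}$ and $\rho_k$.
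> 3. Return the law $\pi'$ of $(Z_0,Z_K)$.

In [14] the $Z_k$ form a Markov chain. We allow any choice of local optimal plans and any way of gluing them.

Given grids $P$ and $Q$, a *run* is a sequence $\pi^0,\pi^1,\dots$ in $\Pi_{\mu,\nu}$ in which each plan results from the previous one by a $P$-step or a $Q$-step. A *switch* is a $P$-step followed immediately by a $Q$-step. We write $m_n$ for the number of switches within the first $n$ steps. Strict alternation starting with $P$ gives $m_n=\lfloor n/2\rfloor$, and the algorithm of [14] is the case $P=Q$.

**Definition 2.2 (Stationary plan).** A plan $\pi$ is *$P$-stationary* if every pair $(X_{t_{k-1}},X_{t_k})$ is optimal. Equivalently, the following quantity vanishes:

$$D_P(\pi)=\mathcal C(\pi)-\sum_k\frac{W_2^2(\rho_{k-1},\rho_k)}{h_k}=\sum_k\frac{G\big(\mathrm{law}(X_{t_{k-1}},X_{t_k})\big)}{h_k}.\tag{2.3}$$

The function $D_P$ is nonnegative and $W_2$-continuous. The velocities $V_k=(Z_k-Z_{k-1})/h_k$ have weighted mean $\bar V=Z_K-Z_0$. Expanding their variance turns the descent inequality of [14] into the identity

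$$\mathcal C(\pi)-\mathcal C(\pi')=D_P(\pi)+\sum_kh_k\,\mathbb E|V_k-\bar V|^2.\tag{2.4}$$

Since $Z_k-(1-t_k)Z_0-t_kZ_K=\sum_{i\le k}h_i(V_i-\bar V)$, it follows that

$$\mathbb E\,|Z_k-(1-t_k)Z_0-t_kZ_K|^2\le\mathcal C(\pi)-\mathcal C(\pi').\tag{2.5}$$

### 2.3 A characterization of optimal plans

By (2.4), an optimal plan is stationary for every grid. The next theorem gives two converses. The second restores Theorem 2.4 of [14] for sources with a positive density on a convex set.

**Theorem 2.3.** *Let $S=\operatorname{supp}\mu$ be convex with nonempty interior, and let $\pi\in\Pi_{\mu,\nu}$ be $P$-stationary. Then $\pi$ is optimal in each of the following cases:*

*(I) $\pi$ is also $Q$-stationary, where $P$ and $Q$ are staggered;*

*(II) $\mu$ is equivalent to Lebesgue measure on $S$, and $\rho_1,\dots,\rho_{K-1}$ are absolutely continuous.*

*Proof.* Let $\Gamma=\operatorname{supp}\pi$. By (2.2), optimality on the first interval gives a lower semicontinuous convex $u$ with $y+\lambda_1x\in\partial u(x)$ on $\Gamma$. Monotonicity on the successive intervals gives, on $\Gamma$,

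$$\Delta x\cdot(\Delta y+\lambda_1\Delta x)\ge0,\qquad(\Delta y+\lambda_k\Delta x)\cdot(\Delta y+\lambda_{k+1}\Delta x)\ge0\quad(1\le k<K).\tag{2.6}$$

Put $\psi=u-\lambda_1|x|^2/2$. The projection of $\Gamma$ is dense in $S$, so $u$ is finite on the interior $U$ of $S$. The set $\Gamma$ is closed and $\partial u$ is continuous at points of differentiability. Hence $(x,\nabla\psi(x))\in\Gamma$ at every such point of $U$.

By Alexandrov's theorem [18, Theorem 14.25], $\nabla\psi$ has a symmetric derivative $H(x)$ at Lebesgue-almost every $x\in U$. Moreover $H$ is the density of the absolutely continuous part of the distributional Hessian. Apply (2.6) as $\bar x\to x$ with direction tending to an eigenvector of $H(x)$. The eigenvalue $\sigma$ then satisfies $\sigma\ge-\lambda_1$ and $(\sigma+\lambda_k)(\sigma+\lambda_{k+1})\ge0$. Therefore

$$\sigma\ge0\qquad\text{or}\qquad\sigma\in\{-\lambda_1,\dots,-\lambda_{K-1}\}.\tag{2.7}$$

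In case (I), (2.7) holds for both grids. The two exceptional sets are disjoint, so $\sigma\ge0$. In case (II), suppose that $-\lambda_k$ is an eigenvalue on a set of positive measure, where $k<K$. By the area formula, $\nabla\psi+\lambda_k\mathrm{id}$ sends this set to a null set, contradicting the absolute continuity of $\rho_k$.

In both cases $H\ge0$ almost everywhere. The singular part of the Hessian of $\psi$ is that of $u$, so it is nonnegative too. Thus $\psi$ is convex on $U$.

It remains to include the boundary of $S$, which may carry mass. A lower semicontinuous convex function is continuous on every closed segment of its domain. So for $(x,y)\in\Gamma$ and $\bar x\in U$, the function $\psi$ is convex on $[x,\bar x]$. Its derivative at $x$ along $\bar x-x$ is at least $y\cdot(\bar x-x)$, because $y+\lambda_1x\in\partial u(x)$. Hence

$$\psi(\bar x)\ge\psi(x)+y\cdot(\bar x-x).$$

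Continuity on segments extends this to every $\bar x\in S$ at which $u$ is finite. Summing over cycles shows that $\Gamma$ is cyclically monotone. ∎

The exceptional values in (2.7) describe trajectories that collide exactly at a node. The local problems of that grid do not detect such a collision, but those of a staggered grid do.

### 2.4 A necessary and sufficient condition for convergence

We say that the algorithm *stalls* at $\pi$ if $\pi$ is not optimal and every $P$-step and every $Q$-step from $\pi$ returns $\pi$.

**Theorem 2.4 (Convergence criterion).** *Let $P,Q$ be grids, and let $\mu$ be a measure on $\mathbb R^d$, $d\ge2$, that is not a point mass.*

*(I) Suppose that $P,Q$ are staggered and $\operatorname{supp}\mu$ is convex with nonempty interior. Then $G(\pi^n)\to0$ for every $\nu$ and every run with $m_n\to\infty$. All limit points are optimal, and $\pi^n$ converges in $W_2$ if the optimal plan is unique.*

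*(II) Suppose that $\operatorname{supp}\mu$ is not convex or has empty interior. Then, for any $P,Q$, the algorithm stalls at some $\pi\in\Pi_{\mu,\nu}$ for some $\nu$. If $\mu$ is absolutely continuous, $\nu$ and the intermediate measures can be taken absolutely continuous.*

*(III) If $P,Q$ share an interior node, in particular if $P=Q$, the algorithm can stall for a purely atomic source whose support is the unit cube.*

*Proof of (I).* Consider a switch $\pi^-\to\pi\to\pi^+$ and put $\varepsilon^2=\mathcal C(\pi^-)-\mathcal C(\pi^+)$. The cost is nonincreasing, so $\varepsilon\to0$ along the switches. By (2.4), $D_Q(\pi)\le\varepsilon^2$.

Let $\rho_k^-$ and $\rho_k$ be the intermediate measures of $\pi^-$ and $\pi$ on $P$. By (2.5), $W_2(\rho_k^-,\rho_k)\le\varepsilon$. By (2.3) and (2.4),

$$D_P(\pi)\le\sum_k\frac{W_2^2(\rho^-_{k-1},\rho^-_k)-W_2^2(\rho_{k-1},\rho_k)}{h_k},$$

which tends to zero because the second moments are bounded. A limit point of these plans $\pi$ is therefore stationary for both grids, and it is optimal by Theorem 2.3. Since $G(\pi^n)$ is nonincreasing, it tends to zero. Compactness gives the remaining claims. ∎

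*Proof of (II).* We construct a non-monotone plan $\pi=(\mathrm{id},T)_\sharp\mu$ for which

$$X=\nabla f_1(X_{t_1}),\qquad X_{t_k}=\nabla f_k(X_{t_{k-1}})\quad(k\ge2)\tag{2.8}$$

on each grid. Here the $f_k$ are convex, grow at most quadratically and are differentiable at the points concerned. By (2.1) the local optimal plans are then unique. They determine the whole chain from $Z_1$, so every step returns $\pi$.

Let $S=\operatorname{supp}\mu$. Fix $\ell>0$ and $\Lambda$ such that $\ell<\lambda_1\le\Lambda-1$ for both grids.

*Nonconvex support.* A closed nonconvex set omits the midpoint of two of its points. After a translation, $\pm b\in S$ and $S$ misses the open ball $B(0,2r)$. Choose $w>0$ with $2w\le\min(r,\ell r^2)$ and $\Lambda w\le1/16$. Rotate so that $b=(b_1,-w/4,0,\dots,0)$ with $b_1>r$. Define

$$g_0=2(|x'|-w),\qquad g_\pm=\pm x_2-\tfrac\ell2(r\mp x_1)_+^2,\qquad g=\max(g_0,g_+,g_-).$$

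Each of these functions becomes convex when $\ell|x|^2/2$ is added.

Let $x\in S$. If $|x'|\ge2w$, then $g=g_0$ at $x$. Otherwise $|x_1|\ge r$. If $x_1\ge r$, then $g_+-g_-\ge-4w+2\ell r^2\ge0$, and $g_+>g_0$ when $x'=0$. The case $x_1\le-r$ is symmetric. So the maximum is attained by a function whose gradient $T_0(x)$ has one of two forms:

$$T_0(x)=2(0,x')/|x'|,\qquad\text{or}\qquad T_0(x)=\pm e_2\ \text{ with }|x'|<2w.$$

In case of a tie we use $g_0$. Set $T=T_0+\epsilon\,\mathrm{id}$ with $0<\epsilon<1$.

The vector $T(x)+\lambda_1x$ is a subgradient at $x$ of the strongly convex function $g+(\lambda_1+\epsilon)|x|^2/2$. The Legendre transform of this function has a Lipschitz gradient. With (2.2), this gives the first relation in (2.8).

For the other relations, let $0<\lambda\le\Lambda$ and set

$$p=T_0(x)+\lambda x,\qquad v(p)=\max\big(2|p'|-\tfrac32,\ |p_2|\big).$$

If $T_0(x)$ has the first form, then $|p'|\ge2$ and the first entry of the maximum is strictly larger. If it has the second form, then $|p'|\le9/8$ and $\pm p_2\ge7/8$, so the second entry is strictly larger. In both cases $\nabla v(p)=T_0(x)$. Hence, for $0\le\lambda'<\lambda$,

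$$T_0(x)+\lambda'x=\frac{\lambda'}{\lambda}\,p+\Big(1-\frac{\lambda'}{\lambda}\Big)\nabla v(p),\tag{2.9}$$

which is the gradient of a convex function of $p$. Taking $\lambda=\lambda_{k-1}+\epsilon$ and $\lambda'=\lambda_k+\epsilon$ completes (2.8).

Near $\pm b$ we have $T_0=\pm e_2$. So both points $(\pm b,T(\pm b))$ lie in $\operatorname{supp}\pi$, and

$$\big(T(b)-T(-b)\big)\cdot2b=-w+4\epsilon|b|^2<0$$

for small $\epsilon$. Thus $\pi$ is not optimal. For $\lambda>0$, the map $T_0+\lambda\,\mathrm{id}$ agrees with a diffeomorphism on each of three Borel pieces of $S$. This proves the claim on absolute continuity.

*Convex support with empty interior.* We may assume that $S\subset\{x_2=0\}$ and that $x_1$ is not constant on $S$. Take $0<\epsilon<\min(\ell,1/\Lambda)$, $b=e_2-\epsilon e_1$ and $T(x)=x_1b$. On $S$, the map $T+\lambda_1\mathrm{id}$ is the gradient of

$$\tfrac12\lambda_1|x|^2-\tfrac12\epsilon x_1^2+x_1x_2+Ax_2^2,$$

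which is strongly convex for large $A$. Identity (2.9) holds with $T$ in place of $T_0$ and $v(p)=(b\cdot p)^2/[2(1+\epsilon^2-\lambda\epsilon)]$. So (2.8) holds, while $\Delta T\cdot\Delta x=-\epsilon(\Delta x_1)^2$. ∎

*Proof of (III).* Let $s$ be a common interior node. Take $\mu=\sum_{i\ge1}2^{-i}\delta_{x^i}$, where the $x^i$ are dense in the cube and have pairwise distinct components $x'$. Let $T(x)=((1-1/s)x_1,x')$, which is not monotone on the cube.

A point $x$ is moved to $((1-t/s)x_1,x')$ at time $t$, and this position determines the atom. So each coupling of $\rho_{k-1}$ and $\rho_k$ comes from a coupling $\gamma$ of $\mu$ with itself. Minimizing its cost amounts to maximizing

$$\int\Big[\Big(1-\frac{t_{k-1}}s\Big)\Big(1-\frac{t_k}s\Big)x_1\bar x_1+x'\cdot\bar x'\Big]d\gamma(x,\bar x).$$

The coefficient of $x_1\bar x_1$ is nonnegative because $s$ is a node. By the Cauchy–Schwarz inequality, the identity coupling is the only maximizer. Every step therefore returns $(\mathrm{id},T)_\sharp\mu$. ∎

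Both mechanisms, clusters that slide past each other and simultaneous collisions, appear in the examples of [12] for rectified flow. The construction in (II) shows that the first can be realized for TOT in every nonconvex support.

## 3 Rates of convergence

This section makes Theorem 2.3 (I) quantitative, for fixed staggered grids $P,Q$. We first show that a switch with little progress yields an approximately expanding gradient. We then prove that its potential is close to a convex function, and finally deduce the two rates. A *convex body* is a compact convex set with nonempty interior.

### 3.1 Switches with a small decrease of the cost

Let $A_P$ and $A_Q$ be the sets $\{\lambda_1,\dots,\lambda_K\}$ of the two grids, and define

$$c(\lambda)=\max\{\operatorname{dist}(\lambda,A_P),\operatorname{dist}(\lambda,A_Q)\},\qquad\ell_0=\max A_P,\qquad\ell_{j+1}=\ell_j-c(\ell_j).$$

Since $A_P\cap A_Q=\{0\}$, the continuous function $c$ satisfies $0<c(\lambda)\le\lambda$ for $\lambda>0$, and $c(\lambda)=\lambda$ near zero. So there is a first $N\ge1$ with $\ell_N=0$. We set

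$$a=(4d+2)^{-N}.\tag{3.1}$$

For instance, $N=2$ when $P$ has two equal steps and $Q$ has three.

**Definition 3.1 (Expanding family).** A family of triples $(x,y,\omega)$ with $\omega\ge0$ is *expanding* if any two of them satisfy

$$|\Delta y+\lambda\Delta x|\ge c(\lambda)|\Delta x|-\omega-\bar\omega\qquad\text{for all }0\le\lambda\le\ell_0.\tag{3.2}$$

For random triples, and for triples indexed by $x$, a null set may be discarded.

Two operations preserve this property. One may move $x$ by $\xi$ and $y$ by $\zeta$, adding $2\ell_0|\xi|+|\zeta|$ to $\omega$. Also, if $y$ is a function of $x$, one may replace $\omega$ by its conditional expectation given $x$, by integrating (3.2) against the two conditional laws.

**Lemma 3.2.** *Let $\pi^-\to\pi\to\pi^+$ be a switch and $\varepsilon^2=\mathcal C(\pi^-)-\mathcal C(\pi^+)$. There are $(X,Y)\sim\pi$, an expanding random triple $(X,\hat Y,\omega)$ and a convex function $u$ such that*

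$$\hat Y+\ell_0X\in\partial u(X),\qquad|\hat Y-Y|\le\omega,\qquad\mathbb E\,\omega^2\le C(P,Q)\,\varepsilon^2.$$

*If $\mu$ and $\nu$ are supported in $B(0,R)$, then $u$ can be taken $(1+\ell_0)R$-Lipschitz on $\mathbb R^d$.*

*Proof.* Take $(X,Y)=(Z_0,Z_K)$ from the $P$-step. For each interval $[s,t]$ of either grid, we find a pair with values in a monotone set and within $L^2$ distance $C\varepsilon$ of $(X_s,X_t)$.

For $P$, the pair $(Z_{k-1},Z_k)$ has this property by (2.5).

For $Q$, let $f$ be an optimal potential between the laws of $X_s$ and $X_t$. Using the proximal map of $f$, write $X_s+X_t=A+B$ with $B\in\partial f(A)$. Adding the subgradient inequalities for $f$ at $A$ and for $f^*$ at $B$ gives Carlier's inequality [7],

$$f(X_s)+f^*(X_t)-X_s\cdot X_t\ge|X_s-A|^2=|X_t-B|^2.$$

By (2.1), (2.3) and (2.4), the left side has expectation at most $\varepsilon^2$. So $(A,B)$ is the required pair.

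For each interval, let $(\tilde X,\tilde Y)$ be the positions at times $0$ and $1$ of the uniform motion that passes through this pair at times $s$ and $t$. It is within $L^2$ distance $C\varepsilon$ of $(X,Y)$, and its values satisfy the corresponding inequality in (2.6).

On a first interval, that inequality gives $|\Delta\tilde Y+\lambda\Delta\tilde X|\ge(\lambda-\lambda_1)|\Delta\tilde X|$ for $\lambda\ge\lambda_1$. On a later interval it can be rewritten as

$$\Big|\Delta\tilde Y+\frac{\lambda_{k-1}+\lambda_k}2\Delta\tilde X\Big|\ge\frac{\lambda_{k-1}-\lambda_k}2|\Delta\tilde X|.$$

By the triangle inequality, for each $\lambda\ge0$ one of the pairs from $P$ satisfies $|\Delta\tilde Y+\lambda\Delta\tilde X|\ge\operatorname{dist}(\lambda,A_P)|\Delta\tilde X|$. The same holds for $Q$.

Let $\hat Y=Z_1/t_1-\ell_0X$, which is $\tilde Y$ for the first interval of $P$. Let $\omega$ be a sufficiently large constant times the sum of $|\tilde X-X|+|\tilde Y-Y|$ over all intervals of both grids. Then (3.2) and the bounds on $\omega$ hold.

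Finally, take for $u$ a potential of the optimal pair $(X,Z_1/t_1)$. Replacing it by the supremum of its supporting affine functions over the support of this pair gives the Lipschitz bound. ∎

### 3.2 A stability theorem for expanding gradients

Inequality (3.2) says nothing at distances below $\omega$, so it cannot be differentiated as (2.6) was. We use a contact set instead, in the manner of the Alexandrov–Bakelman–Pucci estimate.

In this subsection $\Omega\subset B(0,R)$ is a convex body containing a ball $B(p,r)$. The *defect* of a continuous function $g$ on $\Omega$ is the maximum of

$$g((1-s)x+s\bar x)-(1-s)g(x)-sg(\bar x)$$

over $x,\bar x\in\Omega$ and $s\in[0,1]$.

**Lemma 3.3.** *Let $f$ be convex and $L$-Lipschitz on $\Omega$, and let $c>0$. Suppose that $\omega\ge0$, $\int_\Omega\omega\,dx\le h$ with $h>0$, and*

$$|\nabla f(x)-\nabla f(\bar x)|\ge c|x-\bar x|-\omega(x)-\omega(\bar x)$$

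*for all $x,\bar x$ outside a null set. Then $g=f-c|x|^2/2$ has defect at most $Ch^{1/(2d+1)}$, where $C=C(d,R,r,L,c)$.*

*Proof.* Let $\eta>0$ be the defect. The function $g$ is $L'$-Lipschitz with $L'=L+cR$, and $\eta\le L'R$. We construct a set $E$ and bound its measure from both sides.

*The lower bound.* Let $J$ be a segment on which the defect is attained, and put $\theta=\eta/(8L'R)$. The segments $(1-\theta)J+\theta\xi$ with $\xi\in B(p,r)$ lie in $\Omega$, and the defect on each is at least $\eta/2$. After a rotation, they include all segments $I\times\{x'\}$, where $I$ is a fixed compact interval and $x'$ ranges over a $(d-1)$-ball $B'$ of radius $\theta r$.

Put $\gamma=\min\{c/2,\eta/(2R^2)\}$ and $H=c-\gamma$, so that $\gamma\ge\eta/C$ and $H\ge c/2$. For $x'\in B'$, let

$$F(s)=f(s,x')-Hs^2/2=g(s,x')+\gamma s^2/2+\text{const}.$$

Somewhere on $I$, this function exceeds its chord by at least $\eta/2-\gamma|I|^2/8\ge\eta/4$. Hence $F(s)-qs$ has an interior maximum whenever $q$ differs from the slope of the chord by less than $\eta/(8R)$.

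Let $E$ be the set of $(s,x')\in\operatorname{int}I\times B'$ such that an affine function lies above $F$ on $I$ and touches it at $s$. This set is relatively closed. Since $F+Hs^2/2$ is convex, $F$ is differentiable at contact points, and two contact points $s<\bar s$ satisfy

$$0\le F'(s)-F'(\bar s)\le H(\bar s-s).$$

So $F'$ is $c$-Lipschitz on the contact points of each line, and its values there cover an interval of length $\eta/(4R)$. Fubini's theorem gives

$$|E|\ge\eta^d/C.\tag{3.3}$$

*The upper bound.* Discard the exceptional null set, and write $z=\nabla f(x)$. For $x,\bar x\in E$, convexity and the contact property give

$$f(\bar x)+\bar z'\cdot\Delta x'\le f(\bar x_1,x')\le f(x)-z_1\Delta x_1+\tfrac H2(\Delta x_1)^2.$$

Adding the same inequality with $x$ and $\bar x$ exchanged yields

$$\Delta z_1\Delta x_1\le H(\Delta x_1)^2+\Delta z'\cdot\Delta x'.\tag{3.4}$$

Fix $\delta>0$ and a compact set $E_\delta\subset E\cap\{\omega\le\delta\}$. On it, consider the continuous map $\Phi(x)=(x_1,z'+Hx')$.

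Suppose that $\Phi(x)$ and $\Phi(\bar x)$ are distinct and lie on a line parallel to $e_1$. Then $\Delta z'=-H\Delta x'$ and $\Delta x_1\ne0$. Monotonicity of $\nabla f$ and (3.4) give $0\le\Delta z_1\Delta x_1\le H(\Delta x_1)^2$. Therefore $|\Delta z|\le H|\Delta x|$, and the hypothesis forces $\gamma|\Delta x|\le2\delta$.

Each line parallel to $e_1$ thus meets $\Phi(E_\delta)$ in a set of diameter at most $2\delta/\gamma$. As $|z'+Hx'|\le L'$, we obtain $|\Phi(E_\delta)|\le C\delta/\eta$.

On each slice where $x_1$ is constant, monotonicity gives $|\Delta\Phi|\ge H|\Delta x|$. Hence $|\Phi(E_\delta)|\ge H^{d-1}|E_\delta|$. By inner regularity and Markov's inequality,

$$|E|\le C\delta/\eta+h/\delta.$$

Taking $\delta=\sqrt{h\eta}$ and comparing with (3.3) gives $\eta^{2d+1}\le Ch$. ∎

The lemma removes the full curvature $c$, with no loss in that constant. This lets us descend from $\ell_0$ to exactly zero in $N$ applications.

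**Theorem 3.4 (Stability).** *Let $u$ be convex and $L$-Lipschitz on $\Omega$, and let $\psi=u-\ell_0|x|^2/2$. Suppose that $(x,\nabla\psi(x),\omega(x))$ is expanding on $\Omega$ and $\int_\Omega\omega\,dx\le h$. Then there is a convex $C$-Lipschitz function $\chi$ on $\mathbb R^d$ with*

$$\|\psi-\chi\|:=\sup_\Omega|\psi-\chi|+\int_\Omega|\nabla\psi-\nabla\chi|\,dx\le Ch^a,$$

*where $C=C(d,R,r,L,P,Q)$.*

*Proof.* For $h\ge1$ a constant $\chi$ suffices, and the case $h=0$ follows by letting $h\downarrow0$. So assume $0<h<1$. Put $u_j=\psi+\ell_j|x|^2/2$ and $\tau_j=h^{(4d+2)^{-j}}$. Starting from $f_0=u$, we construct convex $C$-Lipschitz functions $f_j$ with $\|u_j-f_j\|\le C\tau_j$.

By (3.2) at $\lambda=\ell_j$, Lemma 3.3 applies to $f_j$ with $c=c(\ell_j)$ and error function $\omega+|\nabla u_j-\nabla f_j|$. So $g=f_j-c(\ell_j)|x|^2/2$ has defect $\eta\le C\tau_{j+1}^2$.

As in the theorem of Hyers and Ulam [13], the convex envelope $\hat g$ on $\Omega$ satisfies $g-d\eta\le\hat g\le g$. Indeed, Carathéodory's theorem reduces the envelope to combinations of $d+1$ points, which require $d$ uses of the two-point inequality. Let $L'\le C$ be a Lipschitz constant for $g$, and define

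$$f_{j+1}(x)=\inf_{\xi\in\Omega}\{\hat g(\xi)+L'|x-\xi|\}.$$

This function is convex and $L'$-Lipschitz on $\mathbb R^d$. The difference $w=g-f_{j+1}$ satisfies $0\le w\le d\eta$ on $\Omega$.

Along a chord of $\Omega$ parallel to an axis, the derivative $w'$ has total variation at most $C$. Cut the chord into at most $C/\tau_{j+1}$ pieces of length at most $\tau_{j+1}$. On each piece, $\int|w'|$ is at most $d\eta$ plus $\tau_{j+1}$ times the variation of $w'$ there. Summing over the pieces and integrating over the chords gives

$$\int_\Omega|\nabla w|\,dx\le C(\eta/\tau_{j+1}+\tau_{j+1})\le C\tau_{j+1}.$$

Since $u_{j+1}-f_{j+1}=(u_j-f_j)+w$, the induction is complete. Take $\chi=f_N$. ∎

### 3.3 An algebraic rate for general targets and sample sets

**Theorem 3.5 (Algebraic rate).** *Let $P,Q$ be staggered. Let $\mu_0$ be a probability measure on a convex body $\Omega\subset B(0,R)$, with density between $1/M$ and $M$ there. For all $\mu,\nu$ supported in $B(0,R)$, every run in $\Pi_{\mu,\nu}$ satisfies*

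$$G(\pi^n)\le C\Big(m_n^{-a/2}+W_1(\mu,\mu_0)^{a/2}\Big)\qquad\text{whenever }m_n\ge1.\tag{3.5}$$

*Here $a$ is given by (3.1), $W_1$ is the 1-Wasserstein distance, and $C=C(d,\Omega,R,M,P,Q)$.*

With $\mu=\mu_0$, this is a rate that is uniform over all initial plans and all targets in the ball, including discrete ones. When $\mu$ is the empirical measure of an independent sample from $\mu_0$, the second term tends to zero almost surely as the sample grows. The algorithm can stall on any finite set of at least two points, by Theorem 2.4 (II), and (3.5) bounds the excess cost at which it does so.

*Proof.* Consider one switch, with the objects of Lemma 3.2 and $\psi=u-\ell_0|x|^2/2$. Put $\kappa=W_1(\mu,\mu_0)$. On an enlarged probability space, choose $X^\circ\sim\mu_0$ with $\mathbb E|X-X^\circ|=\kappa$. We first show that

$$\mathbb E\,|\hat Y-\nabla\psi(X^\circ)|\le C\sqrt\kappa,\tag{3.6}$$

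using an oscillation estimate of the type proved in [8].

Let $\tau>0$, and let $u$ be differentiable at $x$. Denote by $o(x)$ the supremum of $|z-\nabla u(x)|$ over $z\in\partial u(\bar x)$ and $|\bar x-x|\le\tau$. The function $\xi\mapsto u(x+\xi)-u(x)-\nabla u(x)\cdot\xi$ is convex and nonnegative, so its supremum on $|\xi|\le2\tau$ is at least $\tau o(x)$. That ball lies in the convex hull of the points $\pm\sigma e_i$, where $\sigma=2\sqrt d\,\tau$. Hence

$$\tau\,o(x)\le\sum_{i=1}^d\big[u(x+\sigma e_i)+u(x-\sigma e_i)-2u(x)\big].$$

The $i$th term has integral at most $2\sigma^2\operatorname{Lip}(u)$ on each line parallel to $e_i$. Thus $\mathbb E\,o(X^\circ)\le C\tau$. The event $|X-X^\circ|>\tau$ has probability at most $\kappa/\tau$, so the left side of (3.6) is at most $C(\tau+\kappa/\tau+\kappa)$. Optimizing in $\tau$ proves (3.6), since $\kappa\le2R$.

By (3.6) and the two operations following Definition 3.1, $\psi$ satisfies the hypotheses of Theorem 3.4 on $\Omega$ with $h=C(\varepsilon+\sqrt\kappa)$. As $\varepsilon$ and $\kappa$ are bounded, we obtain a convex $C$-Lipschitz $\chi$ with

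$$\mathbb E\big(|X-X^\circ|+|Y-\nabla\chi(X^\circ)|\big)\le C(\varepsilon+\sqrt\kappa)^a.$$

The pair $(X^\circ,\nabla\chi(X^\circ))$ is optimal between its own marginals. For uniformly bounded random pairs the cost is Lipschitz in the $L^1$ distance. By gluing couplings, so is the optimal cost between their marginals. Therefore $G(\pi)\le C(\varepsilon+\sqrt\kappa)^a$.

Distinct switches use disjoint steps, so one of the first $m_n$ has $\varepsilon^2\le4R^2/m_n$. Since $G$ is nonincreasing along the run, (3.5) follows. ∎

### 3.4 Geometric convergence for regular optimal maps

**Theorem 3.6 (Geometric rate).** *Let $P,Q$ be staggered. Let $\mu$ be a probability measure on a convex body $\Omega$, with density between $1/M$ and $M$ there. Let $\nu=(\nabla\phi)_\sharp\mu$, where $\phi$ is $\alpha$-strongly convex on $\Omega$ with $\beta$-Lipschitz gradient, and $\alpha>0$. There is $q=q(d,\Omega,M,\alpha,\beta,P,Q)<1$ such that every run satisfies*

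$$\frac\alpha{\beta^2}\int|y-\nabla\phi(x)|^2\,d\pi^n\ \le\ G(\pi^n)\ \le\ q^{m_n}\,G(\pi^0).\tag{3.7}$$

The hypothesis concerns only the solution: the initial plan is arbitrary and $\beta/\alpha$ need not be small. It holds for any two smooth positive densities on the closures of smooth, bounded, uniformly convex domains. In that case $\phi$ is $C^2$ up to the boundary ([6], [18, Theorem 12.50]), and the Monge–Ampère equation bounds its Hessian from below.

To remove the small exponent $a$, we apply Theorem 3.4 around each point, on a ball chosen so that a fixed relative accuracy is enough.

*Proof.* Consider one switch, with the objects of Lemma 3.2 and $\psi=u-\ell_0|x|^2/2$. Since $\mu$ has a density, $\hat Y=\nabla\psi(X)$. The variable $X^*=(\nabla\phi)^{-1}(Y)$ has law $\mu$, and $(X^*,Y)$ is optimal. Hence

$$G(\pi)=2\,\mathbb E[Y\cdot(X^*-X)]=2\,\mathbb E\big[\phi(X)-\phi(X^*)-\nabla\phi(X^*)\cdot(X-X^*)\big]\ge\alpha\,\mathbb E|X-X^*|^2.\tag{3.8}$$

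This holds for any plan, and gives the first inequality in (3.7).

On $\Omega$ define $\omega_0(x)=\mathbb E[\omega\,|\,X=x]$ and $w(x)=|\nabla\psi(x)-\nabla\phi(x)|$, and extend both by zero. Note that $w(X)\le\omega+\beta|X-X^*|$. Let $\mathcal M$ be the centered Hardy–Littlewood maximal operator. Its boundedness on $L^2(\mathbb R^d)$, the density bounds and (3.8) give

$$\mathbb E[\mathcal M\omega_0(X)^2]\le C\varepsilon^2,\qquad\mathbb E[\mathcal Mw(X)^2]\le C\big(\varepsilon^2+G(\pi)\big).\tag{3.9}$$

*A local estimate.* We claim that for each $\eta>0$ there is $\delta\in(0,1)$, depending only on $\eta$ and the data of the theorem, such that for almost every $x\in\Omega$ and every $x^*\in\Omega$,

$$\psi(x)+\nabla\psi(x)\cdot(x^*-x)-\psi(x^*)\le\eta\,\tau^2,\qquad\tau=|x^*-x|+\mathcal Mw(x)+\frac{\mathcal M\omega_0(x)}\delta.\tag{3.10}$$

By convexity of $u$, the left side is at most $\ell_0|x^*-x|^2/2$. So we may assume that $0<\tau\le\sqrt{\ell_0/(2\eta)}\,\operatorname{diam}\Omega$. In the proof of the claim, constants may depend on $\eta$.

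The convex body $\Omega'=\{\zeta:|\zeta|\le1,\ x+\tau\zeta\in\Omega\}$ contains $0$ and $\zeta^*=(x^*-x)/\tau$. It also contains $(\Omega-x)/\max(\tau,\operatorname{diam}\Omega)$, and hence a ball $B(p,r)$ with $r\ge1/C$. Set

$$\Psi(\zeta)=\frac{\psi(x+\tau\zeta)-\psi(x)-\tau\nabla\psi(x)\cdot\zeta}{\tau^2},\qquad U=\Psi+\frac{\ell_0}2|\zeta|^2.$$

Then $U$ is convex, $U\ge0$ and $U(0)=0$. We must show that $-\Psi(\zeta^*)\le\eta$.

On $\Omega'$ we have $|\nabla\Psi(\zeta)|\le\beta+(w(x+\tau\zeta)+w(x))/\tau$. For almost every $x$, also $w(x)\le\mathcal Mw(x)\le\tau$. Therefore $\int_{\Omega'}|\nabla U|\le C$. Moreover $(\zeta,\nabla\Psi(\zeta),\omega_0(x+\tau\zeta)/\tau)$ is expanding on $\Omega'$, and its last entry has integral at most $C\delta$.

If $z\in\partial U(\zeta)$, monotonicity gives $|\nabla U|\ge|z|/2$ on the cone with vertex $\zeta$, axis $z$ and half-angle $\pi/3$. So $|z|$ is at most a dimensional constant times the average of $|\nabla U|$ on any ball centered at $\zeta$. This has two consequences.

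First, for $z\in\partial U(p)$ we have $U(p)\le z\cdot p\le C$. Second, for $0<\gamma\le1/2$, the function $U$ is $C\gamma^{-d}$-Lipschitz on $\Omega_\gamma=(1-\gamma)\Omega'+\gamma p$, because each point of this set is the center of a ball of radius $\gamma r$ in $\Omega'$. The set $\Omega_\gamma$ contains a ball of radius $r/2$. By Theorem 3.4, the defect of $\Psi$ on it is at most $C_\gamma\delta^a$.

Consider the points $A=\gamma p$ and $B=(1-\gamma)\zeta^*+\gamma p$ of $\Omega_\gamma$. Since $U$ is convex and nonnegative, for $0<s<1$,

$$\Psi(A)\le C\gamma,\qquad\Psi(B)\le\Psi(\zeta^*)+C\gamma,\qquad\Psi((1-s)A+sB)\ge-\tfrac{\ell_0}2(\gamma+s)^2.$$

Combining these with the bound on the defect gives

$$-s\Psi(\zeta^*)\le\tfrac{\ell_0}2(\gamma+s)^2+C\gamma+C_\gamma\delta^a.$$

With $\gamma=s^2$ this becomes $-\Psi(\zeta^*)\le Cs+C_s\delta^a$. Choosing first $s$ and then $\delta$ small proves (3.10).

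*The contraction.* Since $\mathbb E\psi(X)=\mathbb E\psi(X^*)$, the first identity in (3.8) gives

$$G(\pi)=2\,\mathbb E[(Y-\hat Y)\cdot(X^*-X)]+2\,\mathbb E\big[\psi(X)+\nabla\psi(X)\cdot(X^*-X)-\psi(X^*)\big].$$

By (3.8), (3.9) and (3.10),

$$G(\pi)\le C_0\,\varepsilon\sqrt{G(\pi)}+C_0\,\eta\,\big(G(\pi)+\varepsilon^2/\delta^2\big),$$

where $C_0$ does not depend on $\eta$. Taking $\eta=1/(2C_0)$ and using Young's inequality yields $G(\pi)\le C_1\varepsilon^2$. Consequently

$$G(\pi^+)\le G(\pi)\le C_1\big(G(\pi^-)-G(\pi^+)\big).$$

Each switch therefore multiplies $G$ by at most $q=C_1/(1+C_1)$, and no other step increases it. ∎

## 4 Conclusions and future work

Composing and straightening local optimal plans can fail for two reasons. The support of the source may be nonconvex or flat, and trajectories may collide at a node of the grid. A second, staggered grid removes the collisions. A convex support with nonempty interior is then exactly the condition for convergence from every start and for every target, point masses aside. For densities bounded above and below on a convex body, the convergence is algebraic for bounded targets and geometric for bi-Lipschitz optimal maps. Reversing time gives the same results with the hypotheses placed on the target.

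Several questions remain. The exponent $a$ is very small for fine grids, and neither it nor the factor $q$ is claimed to be sharp. For a single grid and a positive density on a convex set, Theorem 2.3 (II) identifies the stationary plans with absolutely continuous intermediate measures, but we do not prove that the iterates converge. Finally, our local problems are solved exactly. Extending the rates to the feature-based local solvers of [11, 14] would require controlling their errors in the marginals and in (2.4).
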